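# Two-level preconditioning with pair corrections for the method of reflections with nearly touching holes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a symmetric two-level preconditioner for the method of reflections in three-dimensional perforated domains whose condition number stays bounded as the holes approach one another. For $N$ holes, it uses $O(N)$ local problems, each with one or two holes, and a coarse space of dimension $O(N)$. For the Laplace problem, we assume only that the holes lie in disjoint balls inside the domain, or more generally in disjoint sets with a uniform interior ball condition. For the Stokes problem, we also assume that the boundaries are uniformly Lipschitz at the scale of the holes. The bound is independent of the gaps, the number of holes, and the ratios of their sizes. For holes of arbitrary shape in balls with relative separation $\beta$, we also reduce Park's bounds $\beta^{-2}$ (Laplace) and $\beta^{-6}$ (Stokes) to $\beta^{-1}$ and $\beta^{-3}$. This second method uses constant coarse modes and one-hole solves in an enlarged domain, and its exponents are sharp. All results concern the continuous operators with exact local and coarse solves.

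## 1. Introduction

This paper studies two-level preconditioning of the method of reflections for Laplace and Stokes problems in $\mathbb R^3$ when the holes are nearly in contact. Two effects then slow the iteration: the long-range interaction of many holes, and the strong interaction across narrow gaps.

Convergence of reflections was analyzed through orthogonal projections in [10, 11, 12], and coarse corrections were proposed in [5]. The closest result to ours is due to Park [14, Theorem 5.4]. Suppose that the holes lie in balls that remain disjoint and inside the domain after enlargement by the factor $1+\beta$. Park combines one-hole solves with constant coarse modes and proves the condition number bound $C\beta^{-2\nu}$, where $\nu=1$ for Laplace and $\nu=3$ for Stokes. Robustness for nearly touching boundaries is left open in [14, Remark 5.5].

Two-body problems are a familiar remedy for near contact. They give the lubrication corrections of Stokesian dynamics [6] and the image bases of Cheng and Greengard [4]. Broms, Tornberg, and Barnett [3] recently used them to precondition planar Stokes problems and observed low iteration counts for small gaps. Network approximations [1, 2] describe the energy in narrow gaps asymptotically. We know of no earlier condition number bound for two-body corrections that is uniform in the gaps and in the number and sizes of the holes.

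Our main result, Theorem 4.3, is such a bound. For the Laplace problem, it covers every configuration treated in [14], with an absolute constant in place of $C\beta^{-2}$ and with $O(N)$ coarse unknowns. For the Stokes problem, the same conclusion holds with a constant depending on the Lipschitz character of the boundaries. Both statements apply to arbitrarily close spheres of arbitrary radii. For Stokes problems without uniform Lipschitz bounds, we still obtain a bounded condition number under Park's assumption, but with $O(\beta^{-2}N)$ coarse unknowns. Table 1 lists the results.

| Result | Model | Assumptions | Holes per local solve | Coarse dimension | Condition number |
|---|---|---|---|---|---|
| [14, Theorem 5.4] | both | 2.2 | one | $N$ or $3N$ | $O(\beta^{-2\nu})$ |
| Theorem 4.3(a) | Laplace | 3.1 | one or two | $O(N)$ | $O(1)$ |
| Theorem 4.3(b) | Stokes | 3.1, 3.2 | one or two | $O(N)$ | $O(1)$ |
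| Theorem 4.3(c) | both | 2.2 | one | $O(\beta^{-2}N)$ | $O(1)$ |
| Theorem 5.1 | both | 2.2 | one, in an enlarged domain | $N$ or $3N$ | $O(\beta^{-\nu})$ |

*Table 1. Assumption 2.2 is the separation condition. Assumption 3.1 (disjoint envelopes) and Assumption 3.2 (uniformly Lipschitz boundaries) impose no lower bound on the gaps.*

The main method changes both the local solves and the coarse space of [14]. Propositions 5.2 and 5.3 show that neither change suffices alone if the coarse dimension is to be $O(N)$.

We use the dual formulation of [14] and the hybrid form of [13, 17]. As in balancing methods [13] and spectral coarse spaces [16], the coarse space enforces conditions under which local estimates hold. Our conditions are explicit integrals of one- and two-hole solutions, so no eigenproblem is needed. The main geometric step constructs cutoff functions of which at most two are nonzero at any point, and whose gradients are supported in $O(N)$ balls regardless of the sizes of the holes. Each of these balls meets at most one hole, so no lubrication estimate is needed.

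Section 2 recalls the formulation, and Section 3 constructs the cutoffs. Section 4 defines the preconditioner and proves the main theorem. Section 5 treats methods without pair corrections, and Section 6 lists open questions.

### 1.1. Notation

We write $X^*$ for the dual of a real Hilbert space $X$ and $\langle\cdot,\cdot\rangle$ for the pairing. An operator $T\colon X\to X^*$ is SPD if its bilinear form is bounded, symmetric, and coercive, and then $\|x\|_T^2=\langle Tx,x\rangle$. The spectrum is denoted by $\sigma(\cdot)$, and $\kappa=\sup\sigma/\inf\sigma$. Balls $B(x,r)$ are open. Functions in $H_0^1$ spaces are extended by zero. The notation $x\lesssim y$ means $x\le Cy$, and each section specifies what $C$ may depend on.

## 2. The method of reflections

This section fixes the setting, which is that of [14], and records the known results that we use.

### 2.1. Model problems

Let $\Omega\subset\mathbb R^3$ and $O_1,\dots,O_N$ be bounded connected Lipschitz domains. The closures $\overline O_i$ are pairwise disjoint subsets of $\Omega$, and $\Gamma_i=\partial O_i$. For $I\subset\{1,\dots,N\}$, put
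$$\Omega_I=\Omega\setminus\bigcup_{i\in I}\overline O_i .$$
The perforated domain $\Omega_{\rm p}=\Omega_{\{1,\dots,N\}}$ is assumed connected, so every $\Omega_I$ is connected. We solve
$$-\Delta u=0\qquad\text{or}\qquad-\Delta u+\nabla p=0,\quad\operatorname{div}u=0$$
in $\Omega_{\rm p}$, with $u=0$ on $\partial\Omega$ and $u=g_i\in W_i$ on $\Gamma_i$.

For the Laplace problem, $V=H_0^1(\Omega)$ and $W_i=H^{1/2}(\Gamma_i)$. For the Stokes problem,
$$V=\{v\in H_0^1(\Omega)^3:\operatorname{div}v=0\},\qquad W_i=\Big\{w_i\in H^{1/2}(\Gamma_i)^3:\int_{\Gamma_i}w_i\cdot n\,ds=0\Big\}.$$
In both cases, $\langle Av,v'\rangle=a(v,v')=\int_\Omega\nabla v:\nabla v'\,dx$. The trace map $\gamma=(\gamma_1,\dots,\gamma_N)$ maps $V$ onto $W=\prod_iW_i$; see [7] for the Stokes case.

### 2.2. Local extensions and the dual formulation

For $w\in W$, let $\mathcal H_Iw$ minimize $\|v\|_A$ over all $v\in V$ with $\gamma_iv=w_i$ for $i\in I$. We write $\mathcal H_i$ if $I=\{i\}$ and $\mathcal H$ if $I=\{1,\dots,N\}$. Then
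$$a(\mathcal H_Iw,v)=0\quad\text{if }v\in V\text{ and }\gamma_iv=0\text{ for all }i\in I.\tag{2.1}$$
Uniqueness for the interior Dirichlet problem gives
$$\mathcal H_Iw=\mathcal H_iw\quad\text{in }O_i,\qquad i\in I.\tag{2.2}$$

The operator $S=\gamma A^{-1}\gamma^*\colon W^*\to W$ is SPD. With $u(\mu)=A^{-1}\gamma^*\mu$, the solution $\mathcal Hg$ of either model problem is $u(\lambda)$, where $S\lambda=g$ [14, Proposition 3.1]. We set
$$E(w)=\langle S^{-1}w,w\rangle=\min\{\|v\|_A^2:v\in V,\ \gamma v=w\}.\tag{2.3}$$
Let $S_I$ be the principal block of $S$ with indices in $I$. We regard $S_I^{-1}$ as a map $W\to W^*$ by restriction and padding with zeros. Then
$$\mathcal H_Iw=u(S_I^{-1}w),\qquad\|\mathcal H_Iw\|_A^2=\langle S_I^{-1}w,w\rangle.\tag{2.4}$$
Parallel reflections correspond to the block Jacobi preconditioner $D^{-1}=\sum_iS_{\{i\}}^{-1}$.

### 2.3. Relevant existing results

Let $M\colon W\to W^*$ be SPD, and let $Z\subset W^*$ be a finite-dimensional subspace with inclusion $\Pi$. The associated hybrid preconditioner [13, 17] is
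$$B(M,Z)=B_0+(I-B_0S)M(I-SB_0),\qquad B_0=\Pi(\Pi^*S\Pi)^{-1}\Pi^*.$$
Its spectrum is governed by the annihilator
$$Z^\circ=\{w\in W:\langle\zeta,w\rangle=0\text{ for all }\zeta\in Z\}.$$
The following standard computation is also used in [14].

**Lemma 2.1.** *Let $m_-$ and $m_+$ be the infimum and supremum of $\langle Mw,w\rangle/E(w)$ over $0\ne w\in Z^\circ$. Then $B=B(M,Z)$ is SPD, and*
$$\min\{1,m_-\}\le\inf\sigma(BS)\le m_-,\qquad m_+\le\sup\sigma(BS)\le\max\{1,m_+\}.$$
*If $Z\ne\{0\}$, then $1\in\sigma(BS)$.*

*Proof.* The operator $B_0S$ is the $S$-orthogonal projection onto $Z$. For $\mu\in W^*$, put $\mu_0=B_0S\mu$ and $w=S(\mu-\mu_0)$. The map $\mu\mapsto(\mu_0,w)$ is a bijection onto $Z\times Z^\circ$, and
$$\langle BS\mu,S\mu\rangle=\|\mu_0\|_S^2+\langle Mw,w\rangle,\qquad\|\mu\|_S^2=\|\mu_0\|_S^2+E(w).$$
The claims follow because $BS$ is self-adjoint in the $S$-inner product and is the identity on $Z$. ∎

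The separation condition of [14, Assumption 4.1] reads as follows.

**Assumption 2.2.** For some $0<\beta\le1$, each $O_i$ lies in a ball $B(x_i,a_i)$, and the balls $U_i=B(x_i,(1+\beta)a_i)$ are pairwise disjoint subsets of $\Omega$.

Let $W_0\subset W$ consist of the traces that are constant on each $\Gamma_i$. Park's preconditioner is $B_{\rm hyb}=B(D^{-1},D^{-1}W_0)$. Under Assumption 2.2, he proves $\sigma(B_{\rm hyb}S)\subset[c\beta^\nu,C\beta^{-\nu}]$. We need two of his estimates, in Section 5 only.

**Lemma 2.3** ([14, Lemmas 4.2 and 4.4]). *Let $0<\beta\le1$ and $U=B(x,(1+\beta)a)$. For $v\in H^1(U)$, there is $\mathcal Rv\in H_0^1(U)$ that equals $v$ on $B(x,a)$ and satisfies*
$$\|\nabla\mathcal Rv\|_{L^2(U)}^2\le C\beta^{-\nu}\big(\|\nabla v\|_{L^2(U)}^2+a^{-2}\|v\|_{L^2(U)}^2\big).$$
*In the Stokes case, both $v$ and $\mathcal Rv$ are divergence-free vector fields. Moreover, $\|v\|_{L^2(U)}\le Ca\|\nabla v\|_{L^2(\mathbb R^3)}$ for $v\in H^1(\mathbb R^3)$. The constant $C$ is absolute.*

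We also use Bogovskiĭ's theorem [7, Section III.3]. Let $G$ be a bounded Lipschitz domain. Every $q\in L^2(G)$ with zero integral is the divergence of some $\psi\in H_0^1(G)^3$ with $\|\nabla\psi\|_{L^2}\le C_G\|q\|_{L^2}$. The constant is invariant under dilation. If $G$ is star-shaped with respect to every point of a ball of radius $r$, then $C_G$ is bounded in terms of $\operatorname{diam}G/r$.

## 3. Geometric assumptions and localization

Here we replace the separation condition by conditions on the individual holes, and we construct the cutoff functions used in Section 4.

### 3.1. Geometric assumptions

**Assumption 3.1.** There are $0<\vartheta\le1$, points $x_i$, radii $a_i>0$, and pairwise disjoint open sets $K_i$ such that
$$O_i\subset K_i\subset\Omega\cap B(x_i,a_i),$$
and each $K_i$ is a union of balls of radius $\vartheta a_i$.

We call $K_i$ the envelope of $O_i$, and we number the holes so that $a_1\ge\dots\ge a_N$. Envelopes may touch each other and $\partial\Omega$. For every $\beta>0$, Assumption 2.2 implies Assumption 3.1 with $K_i=B(x_i,a_i)$ and $\vartheta=1$.

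The next condition is used only for the Stokes problem.

**Assumption 3.2.** There is $L\ge1$ such that the following holds for every $j$. For each $z\in\Gamma_j$, the set $\mathbb R^3\setminus\overline O_j$ coincides in $B(z,a_j/L)$ with the region above the graph of an $L$-Lipschitz function, in suitable Cartesian coordinates. The same is true of $\Omega$ in $B(z,a_j/L)$ for each $z\in\partial\Omega$ with $\operatorname{dist}(z,K_j)\le a_j$.

For example, let $\Omega$ be a ball or a cube, and let the holes be similar copies of finitely many $C^2$ domains. Both assumptions then hold with $K_i=O_i$, and $\vartheta$ and $L$ do not depend on the positions, orientations, or sizes of the holes.

Write $\delta_i(x)=\operatorname{dist}(x,K_i)$. If $0<t\le\vartheta a_i$, then $K_i$ is a union of balls of radius $t$. Taking a limit of such balls shows that, for every $y\in\mathbb R^3$,
$$K_i\text{ contains a ball of radius }t\text{ with center within }\delta_i(y)+t\text{ of }y.\tag{3.1}$$

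The set of close pairs is
$$\mathcal E=\{(i,j):1\le i<j\le N,\ \operatorname{dist}(K_i,K_j)\le a_j/8\}.\tag{3.2}$$
If $(i,j)\in\mathcal E$, then by (3.1) the set $K_i\cap B(x_j,25a_j/8)$ contains a ball of radius $\vartheta a_j$. Comparing volumes gives
$$\#\{i:(i,j)\in\mathcal E\}\le31\vartheta^{-3}\quad\text{for every }j.\tag{3.3}$$
Thus a hole has boundedly many larger neighbors, although it may have arbitrarily many smaller ones.

### 3.2. Cutoff functions

The analysis uses the geometry only through the following properties.

**Definition 3.3.** A *localization with constant $C_0\ge1$* consists of a set $\mathcal E$ of pairs $(i,j)$ with $1\le i<j\le N$, Lipschitz functions $\eta_j\colon\mathbb R^3\to[0,1]$, compact sets $\omega_j\supset\operatorname{supp}\eta_j$, and concentric balls $Q_k=B(y_k,r_k)\subset Q_k^*$ for $1\le k\le J$. They must satisfy these conditions.

- **(L1)** We have $\eta_j=1$ on $\overline O_j$, and no point lies in three of the sets $\omega_j$. If $i<j$ and $\omega_i\cap\omega_j\ne\emptyset$, then $(i,j)\in\mathcal E$. Each $j$ is the second entry of at most $C_0$ pairs.
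- **(L2)** Almost everywhere, $\nabla\eta_j=0$ outside $\bigcup_kQ_k$ and $|\nabla\eta_j|\le C_0/r_k$ in $Q_k$.
- **(L3)** Each $Q_k^*$ meets at most two of the sets $\omega_j$. No point lies in more than $C_0$ of the balls $Q_k^*$.
- **(L4)** (Stokes only.) For all $I$ and $k$, every $q\in L^2(Q_k\cap\Omega_I)$ with zero integral, extended by zero, is the divergence of some $\psi\in H_0^1(Q_k^*\cap\Omega_I)^3$ with $\|\nabla\psi\|_{L^2}\le C_0\|q\|_{L^2}$.

We now construct a localization under Assumption 3.1, with $\mathcal E$ given by (3.2). Fix $0<\varepsilon\le\vartheta/200$ and $\Lambda\ge1$. In Lemmas 3.4 and 3.5, constants depend only on $\vartheta$, $\varepsilon$, and $\Lambda$. Define
$$\rho(x)=\min_{1\le l\le N}\big(\varepsilon a_l+\delta_l(x)\big),\qquad\rho_j=\min\{\rho,\varepsilon a_j\}.$$
These functions are positive and $1$-Lipschitz. The function $\rho$ plays the role of the local feature size in mesh generation [15]. Set
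$$\eta_j=\min\{1,(3-\delta_j/\rho_j)_+\},\qquad\omega_j=\{\delta_j\le3\rho_j\},\qquad T_j=\{2\rho_j\le\delta_j\le3\rho_j\}.$$

Let $r(y)=\rho(y)/(4\Lambda)$. Choose a maximal family of points $y_1,\dots,y_J\in\bigcup_jT_j$ for which the balls $B(y_k,r(y_k)/3)$ are disjoint. Such a family is finite, since $\rho\ge\varepsilon a_N$. Put
$$s_k=\rho(y_k),\qquad r_k=r(y_k),\qquad Q_k=B(y_k,r_k),\qquad Q_k^*=B(y_k,s_k/4).\tag{3.4}$$

**Lemma 3.4.** *Under Assumption 3.1, this construction satisfies* (L1)–(L3) *with $C_0\lesssim1$.*

*Proof.* On $\omega_j$ we have $\rho\le\varepsilon a_j+\delta_j\le4\varepsilon a_j$. Hence
$$\delta_j\le3\rho,\qquad\rho\le4\varepsilon a_j,\qquad\rho_j\ge\rho/4\qquad\text{on }\omega_j.\tag{3.5}$$
On $B(y,\rho(y)/4)$, the ratio $\rho/\rho(y)$ lies between $3/4$ and $5/4$. If this ball meets $\omega_j$, then (3.5) gives
$$\delta_j(y)\le4\rho(y),\qquad\rho(y)\le6\varepsilon a_j.\tag{3.6}$$
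In particular, $\vartheta a_j\ge33\rho(y)$. By (3.1), $K_j$ contains a ball of radius $33\rho(y)$ with center within $37\rho(y)$ of $y$.

Among three such centers, two would be at distance at most $37\sqrt3\,\rho(y)<66\rho(y)$. This contradicts the disjointness of the envelopes. Thus $B(y,\rho(y)/4)$ meets at most two of the sets $\omega_j$, for every $y$.

If $x\in\omega_i\cap\omega_j$, then
$$\operatorname{dist}(K_i,K_j)\le6\rho(x)\le24\varepsilon a_j\le a_j/8.$$
Together with (3.3), this proves (L1) and the first part of (L3).

If $x\in Q_k^*$, then $\frac45\rho(x)\le s_k\le\frac43\rho(x)$ and $B(y_k,r_k/3)\subset B(x,\rho(x))$. Comparing volumes proves the second part of (L3).

For $x\in T_j$, maximality gives an index $k$ with
$$3|x-y_k|<r(x)+r_k\le2r_k+|x-y_k|/4.$$
Hence the balls $Q_k$ cover $T_j$. Outside $T_j$, the function $\eta_j$ is locally constant. On $T_j$, (3.5) gives
$$|\nabla\eta_j|\le\frac1{\rho_j}+\frac{\delta_j}{\rho_j^2}\le\frac{16}{\rho}.$$
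Since $\rho\ge3s_k/4\ge r_k$ on $Q_k$, (L2) follows. ∎

The next lemma determines the dimension of the coarse space. Its proof uses the farthest-point ordering of Gonzalez [8], in the manner of net constructions in computational geometry [9].

**Lemma 3.5.** *Under Assumption 3.1, we have $J\lesssim N$.*

*Proof.* The balls $B(y_k,r_k/3)$ are disjoint. Therefore, for any $x\in\mathbb R^3$ and $t>0$,
$$\#\{k:\ s_k\ge ct,\ |y_k-x|\le Ct\}\ \text{ is bounded in terms of }c,\ C,\ \Lambda.\tag{3.7}$$
For each $k$, choose $j$ with $y_k\in T_j$ and $l$ with $s_k=\varepsilon a_l+\delta_l(y_k)$. We distinguish three cases.

*Case 1: $s_k>\varepsilon a_j$.* Here $|y_k-x_j|\le2a_j$. By (3.7), each $j$ accounts for boundedly many $k$.

*Case 2: $a_l\ge s_k/4$.* Here $s_k\ge\varepsilon a_l$ and $|y_k-x_l|\le a_l+s_k\le5a_l$. By (3.7), each $l$ accounts for boundedly many $k$.

*Case 3: $s_k\le\varepsilon a_j$ and $a_l<s_k/4$.* Now $\rho_j(y_k)=s_k$, so
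$$2s_k\le\delta_j(y_k)\le3s_k,\qquad|y_k-x_l|\le\tfrac54s_k.$$

Order the set $X=\{x_1,\dots,x_N\}$ by starting anywhere and repeatedly choosing a point farthest from those already chosen. Let $R(z)$ be the distance from $z\in X$ to its predecessors, with $R=\infty$ for the first point. Then $R$ is nonincreasing along the ordering. For $t>0$, the points of $X_t=\{z:R(z)\ge t\}$ are therefore at least $t$ apart, and every point of $X$ is at distance less than $t$ from $X_t$.

Choose $z\in X_{s_k/4}$ with $|z-x_l|<s_k/4$. Then
$$|y_k-z|\le\tfrac32s_k,\qquad\tfrac12s_k\le\delta_j(z)\le\tfrac92s_k.$$
By (3.7) with $t=\delta_j(z)$, each pair $(j,z)$ accounts for boundedly many $k$. Every pair that occurs satisfies
$$\delta_j(z)\le18\min\{a_j,R(z)\}.$$

It remains to count these pairs. If $R(z)\ge a_j$, then $z\in X_{a_j}$ and $|z-x_j|\le19a_j$. For each $j$, there are boundedly many such $z$. If $R(z)<a_j$, then by (3.1) the set $K_j\cap B(z,20R(z))$ contains a ball of radius $\vartheta R(z)$. For each $z$, there are boundedly many such $j$. Hence each of the three cases contributes $O(N)$ indices. ∎

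**Lemma 3.6.** *Let Assumptions 3.1 and 3.2 hold, and take $\Lambda=6L+5$. If $\varepsilon$ is small enough in terms of $\vartheta$ and $L$, then* (L4) *holds with a constant depending only on $L$.*

*Proof.* We first show that $Q_k^*$ meets at most one of the sets $\overline O_1,\dots,\overline O_N,\mathbb R^3\setminus\Omega$. Let $y_k\in T_j$. By (3.5), $\delta_j(y_k)\ge s_k/2$, so $Q_k^*$ meets $\omega_j$ but not $\overline O_j$. Since $\overline O_l\subset\omega_l$, (L3) shows that $Q_k^*$ meets at most one closed hole.

Suppose that $Q_k^*$ meets both $\overline O_l$ and $\mathbb R^3\setminus\Omega$. It then contains a point $z\in\partial\Omega$. Put $t=s_k/\sqrt\varepsilon$. By (3.1) and (3.6), $K_j$ and $K_l$ contain balls of radius $\vartheta t/(6\sqrt\varepsilon)$ at distance at most $5\sqrt\varepsilon\,t$ from $z$. These two balls are disjoint subsets of $\Omega$. As $\varepsilon\to0$, each fills a fraction of $B(z,t)$ tending to $1/2$, at a rate depending only on $\vartheta$.

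On the other hand, $\delta_j(z)\le5s_k\le a_j$, and $t\le6\sqrt\varepsilon\,a_j\le a_j/L$ for small $\varepsilon$. By Assumption 3.2, $B(z,t)\setminus\Omega$ contains a cone that fills a positive fraction of $B(z,t)$ depending only on $L$. This is a contradiction for small $\varepsilon$, which proves the claim.

Now fix $I$. If $Q_k$ does not meet $\partial\Omega_I$, then $Q_k\cap\Omega_I$ is a ball or is empty, and Bogovskiĭ's theorem gives (L4).

Otherwise, take $z\in Q_k\cap\partial\Omega_I$. Then $Q_k^*\subset B(z,s_k/2)$. By (3.6), this ball lies in the neighborhood of $z$ given by Assumption 3.2 as soon as $3\varepsilon\le1/L$. In view of the claim, there are coordinates $(\xi',\xi_3)$ centered at $z$ such that
$$Q_k^*\cap\Omega_I=Q_k^*\cap\{\xi_3>h(\xi')\},$$
where $h$ is $L$-Lipschitz and $h(0)=0$. The set
$$G=\{|\xi'|<2r_k,\ h(\xi')<\xi_3<(6L+2)r_k\}$$
satisfies $Q_k\cap\Omega_I\subset G\subset Q_k^*\cap\Omega_I$ by the choice of $\Lambda$.

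Let $\xi\in G$, and let $c$ lie in the ball of radius $r_k/2$ about $(0,0,(6L+1)r_k)$. For $0\le\theta\le1$,
$$h\big((1-\theta)\xi'+\theta c'\big)\le h(\xi')+3Lr_k\theta<(1-\theta)\xi_3+\theta c_3,$$
because $c_3-h(\xi')>4Lr_k$. Thus $G$ is star-shaped with respect to that ball. Bogovskiĭ's theorem on $G$ gives (L4). ∎

Under the separation condition, there is a simpler localization that needs neither pairs nor Assumption 3.2.

**Lemma 3.7.** *Under Assumption 2.2, there is a localization with an absolute constant $C_0$, with $\mathcal E=\emptyset$, and with $J\le C_0\beta^{-2}N$.*

*Proof.* Let $\eta_j$ be radial about $x_j$, equal to one up to radius $(1+\beta/3)a_j$, zero beyond radius $(1+2\beta/3)a_j$, and linear in between. The sets $\omega_j=\operatorname{supp}\eta_j\subset U_j$ are disjoint.

In the transition shell of $\eta_j$, choose a maximal set of points at mutual distances at least $\beta a_j/4$. Let $Q_k=Q_k^*$ be the balls of radius $\beta a_j/4$ about these points. They cover the shell and lie in $U_j\setminus\overline{B(x_j,a_j)}\subset\Omega_{\rm p}$. Comparing volumes shows that they have bounded overlap and that there are $O(\beta^{-2})$ of them for each $j$. Finally, (L4) is Bogovskiĭ's theorem on a ball. ∎

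## 4. Two-level methods

In this section we fix a localization and build the local and coarse corrections from it. Hidden constants depend only on $C_0$.

### 4.1. Pair corrections

Let $\mathcal E_0=\mathcal E\cup\{(0,j):1\le j\le N\}$, where the index $0$ stands for no hole. For $w\in W$, define
$$d_{0j}=\mathcal H_jw,\qquad d_{ij}=\mathcal H_{\{i,j\}}w-\mathcal H_iw\quad\text{for }(i,j)\in\mathcal E.$$
The field $d_{ij}$ vanishes on $\Gamma_i$ and corrects the discrepancy that $\mathcal H_iw$ leaves on $\Gamma_j$. The local part of the preconditioner is
$$M=D^{-1}+\sum_{(i,j)\in\mathcal E}\big(S_{\{i,j\}}^{-1}-S_{\{i\}}^{-1}\big).\tag{4.1}$$
By (2.1), $d_{ij}$ is $a$-orthogonal to $\mathcal H_iw$. Hence (2.4) gives
$$u(Mw)=\sum_{\alpha\in\mathcal E_0}d_\alpha,\qquad\langle Mw,w\rangle=\sum_{\alpha\in\mathcal E_0}\|d_\alpha\|_A^2.\tag{4.2}$$
In particular, $M\ge D^{-1}$, and $M$ is SPD.

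Formula (4.1) resembles the pairwise corrections of [3, 4, 6]. We subtract only the contribution of the larger hole, which makes each pair term positive semidefinite.

### 4.2. Coarse space

To each $\alpha\in\mathcal E_0$ we attach a weight:
$$\phi_{0j}=\eta_j\Big(1-\sum_{1\le i<j}\eta_i\Big),\qquad\phi_{ij}=\eta_i\eta_j\quad\text{for }(i,j)\in\mathcal E.$$
By (L1)–(L3), we have $0\le\phi_\alpha\le1$, and each point lies in the supports of at most three weights. Moreover, $\nabla\phi_\alpha=0$ almost everywhere outside $\bigcup_kQ_k$, and $|\nabla\phi_\alpha|\lesssim1/r_k$ in $Q_k$.

For $\alpha=(i,j)$, let $\Omega_\alpha=\Omega_{\{i,j\}}$, or $\Omega_\alpha=\Omega_{\{j\}}$ if $i=0$. In the Stokes case, $d_\alpha$ has a unique pressure $p_\alpha\in L^2(\Omega_\alpha)$ with zero mean, which depends linearly and continuously on $w$ [7, Chapter IV]. In $\Omega_\alpha$, put
$$\tau_\alpha=\nabla d_\alpha\quad\text{(Laplace)},\qquad\tau_\alpha=\nabla d_\alpha-p_\alpha\mathrm{Id}\quad\text{(Stokes)},$$
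and put $\tau_\alpha=0$ elsewhere. In the Laplace case, $\tau_\alpha\nabla\eta_j$ denotes the scalar product. The equation for $d_\alpha$ is
$$\int\tau_\alpha:\nabla\varphi\,dx=0\quad\text{for all }\varphi\in H_0^1(\Omega_\alpha),\tag{4.3}$$
where the Stokes test fields need not be divergence-free.

Write $k\sim j$ if $Q_k\cap\omega_j\ne\emptyset$, and let $P_k=Q_k\setminus\bigcup_{m<k}Q_m$. For every $\alpha=(i,j)\in\mathcal E_0$ and every $k\sim j$, consider the following continuous linear functionals of $w$:
$$\int_{Q_k}d_\alpha\,dx,\qquad\int_{P_k}\tau_\alpha\nabla\eta_j\,dx.\tag{4.4}$$
For the Stokes problem, take their components and add
$$\int_{P_k}d_\alpha\cdot\nabla\phi_\alpha\,dx,\qquad\int_{Q_k\cap\Omega_\alpha}p_\alpha\,dx.\tag{4.5}$$

The coarse space $Z\subset W^*$ is the span of all these functionals. Each of them is supported on at most two boundary components and involves only one- and two-hole solutions. Each $k$ is related to at most two indices $j$, and each $j$ is the second entry of at most $C_0+1$ elements of $\mathcal E_0$. Therefore
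$$\dim Z\le16(C_0+1)J.\tag{4.6}$$

We next compare $\langle Mw,w\rangle$ with $E(w)$ on $Z^\circ$, where all these functionals vanish. For the lower bound, we glue the local fields together.

**Lemma 4.1.** *For every $w\in Z^\circ$, we have $E(w)\lesssim\langle Mw,w\rangle$.*

*Proof.* Let $v=\sum_\alpha\phi_\alpha d_\alpha\in H_0^1(\Omega)$, and write $u_l=\mathcal H_lw$. We first show that
$$v=u_l\quad\text{in }O_l,\qquad1\le l\le N.\tag{4.7}$$
At a point of $O_l$, we have $\eta_l=1$, and at most one other cutoff $\eta_m$ is nonzero. If there is none, (4.7) is immediate. If $m<l$, then $(m,l)\in\mathcal E$, and $d_{ml}=u_l-u_m$ in $O_l$ by (2.2). Hence
$$v=\eta_mu_m+(1-\eta_m)u_l+\eta_m(u_l-u_m)=u_l.$$
If $m>l$, then $\phi_{0l}=1$ and $\phi_{0m}=0$ at that point, while $d_{lm}=0$ in $O_l$. This proves (4.7), and so $v$ has trace $w_l$ on each $\Gamma_l$.

Let $\alpha=(i,j)$. By (4.4), $d_\alpha$ has zero mean on $Q_k$ for $k\sim j$. The Poincaré inequality and (L3) give
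$$\int|\nabla\phi_\alpha|^2|d_\alpha|^2\,dx\lesssim\sum_{k\sim j}r_k^{-2}\|d_\alpha\|_{L^2(Q_k)}^2\lesssim\sum_{k\sim j}\|\nabla d_\alpha\|_{L^2(Q_k)}^2\lesssim\|d_\alpha\|_A^2.$$
Since at most three weights overlap, (4.2) yields
$$\|\nabla v\|_{L^2}^2\lesssim\sum_\alpha\|d_\alpha\|_A^2=\langle Mw,w\rangle.\tag{4.8}$$
By (2.3), this settles the Laplace case.

In the Stokes case, we must remove
$$q=\operatorname{div}v=\sum_\alpha d_\alpha\cdot\nabla\phi_\alpha.$$
This function vanishes outside $\Omega$, outside $\bigcup_kQ_k$, and, by (4.7), in the holes. Thus $q=\sum_kq_k$ with $q_k=q1_{P_k}\in L^2(Q_k\cap\Omega_{\rm p})$.

Each $q_k$ has zero integral. Indeed, the term with $\alpha=(i,j)$ vanishes on $Q_k$ unless $k\sim j$, and in that case its integral over $P_k$ is the first functional in (4.5). By (L4), there is $\psi_k\in H_0^1(Q_k^*\cap\Omega_{\rm p})^3$ with $\operatorname{div}\psi_k=q_k$. By (L3) and (L4),
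$$\Big\|\nabla\sum_k\psi_k\Big\|_{L^2}^2\lesssim\sum_k\|q_k\|_{L^2}^2=\|q\|_{L^2}^2\le3\|\nabla v\|_{L^2}^2.$$
The field $v-\sum_k\psi_k$ belongs to $V$ and has trace $w$. The assertion follows from (2.3) and (4.8). ∎

For the upper bound, we test each local equation against the global extension.

**Lemma 4.2.** *For every $w\in Z^\circ$, we have $\langle Mw,w\rangle\lesssim E(w)$.*

*Proof.* Let $G_j=\omega_j\cup\bigcup_{k\sim j}Q_k$. By (L1) and (L3), no point lies in more than $2+2C_0$ of these sets. Put $v=\mathcal Hw$, $u_i=\mathcal H_iw$, and $u_0=0$. We claim that
$$\|d_\alpha\|_A\lesssim\|\nabla(v-u_i)\|_{L^2(G_j)},\qquad\alpha=(i,j)\in\mathcal E_0.\tag{4.9}$$

We begin with the estimate
$$\|\tau_\alpha\|_{L^2(Q_k)}\lesssim\|\nabla d_\alpha\|_{L^2(Q_k^*)},\qquad k\sim j.\tag{4.10}$$
Only the pressure needs attention. By (4.5), we may apply (L4) to the restriction of $p_\alpha$ to $Q_k\cap\Omega_\alpha$. Testing (4.3) with the resulting field $\psi$ gives
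$$\|p_\alpha\|_{L^2(Q_k\cap\Omega_\alpha)}^2=\int\nabla d_\alpha:\nabla\psi\,dx\le C_0\|\nabla d_\alpha\|_{L^2(Q_k^*)}\|p_\alpha\|_{L^2(Q_k\cap\Omega_\alpha)}.$$
This proves (4.10).

Let $f=v-u_i\in V$. The function $f-d_\alpha$ has zero trace on $\Gamma_j$, and also on $\Gamma_i$ if $i\ne0$. Hence (2.1) gives $\|d_\alpha\|_A^2=a(d_\alpha,f)$.

We have $\eta_j=1$ in $O_j$. If $i\ne0$, then $f=0$ in $O_i$ by (2.2). Therefore $(1-\eta_j)f\in H_0^1(\Omega_\alpha)$, and $(1-\eta_j)\nabla f=0$ almost everywhere outside $\Omega_\alpha$. We test (4.3) with $(1-\eta_j)f$ and, in the Stokes case, use $\operatorname{div}f=0$. The result is
$$\int(1-\eta_j)\nabla d_\alpha:\nabla f\,dx=\int f\cdot\tau_\alpha\nabla\eta_j\,dx.$$

Let $\bar f_k$ be the mean of $f$ over $Q_k$. The second functional in (4.4) vanishes, so we may subtract $\bar f_k$ from $f$ on $P_k$. This gives
$$\|d_\alpha\|_A^2=\int\eta_j\nabla d_\alpha:\nabla f\,dx+\sum_{k\sim j}\int_{P_k}(f-\bar f_k)\cdot\tau_\alpha\nabla\eta_j\,dx.$$
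The first term is at most $\|d_\alpha\|_A\|\nabla f\|_{L^2(\omega_j)}$. By the Poincaré inequality, (L2), and (4.10), the sum is bounded by a constant times
$$\sum_{k\sim j}\|\nabla f\|_{L^2(Q_k)}\|\nabla d_\alpha\|_{L^2(Q_k^*)}\lesssim\|\nabla f\|_{L^2(G_j)}\|d_\alpha\|_A,$$
where the last step uses (L3). This proves (4.9).

Summing the squares of (4.9) with $i=0$, we obtain
$$\sum_j\|u_j\|_A^2\lesssim\sum_j\|\nabla v\|_{L^2(G_j)}^2\lesssim E(w).$$
For the pairs, recall that each $j$ is the second entry of at most $C_0$ of them. Hence
$$\sum_{(i,j)\in\mathcal E}\|d_{ij}\|_A^2\lesssim\sum_j\|\nabla v\|_{L^2(G_j)}^2+\sum_i\sum_j\|\nabla u_i\|_{L^2(G_j)}^2\lesssim E(w)+\sum_i\|u_i\|_A^2\lesssim E(w).$$
The lemma follows from (4.2). ∎

### 4.3. Hybrid two-level method

Our preconditioner is $B_{\rm pair}=B(M,Z)$, with $M$ from (4.1) and $Z$ from Section 4.2. By (4.2) and $\gamma u(\mu)=S\mu$, the following algorithm returns the primal correction $u(B_{\rm pair}r)$.

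> **Algorithm 1.** Pair-corrected two-level reflection for a residual $r\in W$.
>
> 1. Set $c_0=u(B_0r)$ and $w=r-\gamma c_0$.
> 2. Compute the fields $d_\alpha$, $\alpha\in\mathcal E_0$, from $w$ in parallel, and set $d=\sum_\alpha d_\alpha$.
> 3. Return $c_0+d-u(B_0\gamma d)$.

**Theorem 4.3.** *In each of the following cases, the localization can be chosen so that $B_{\rm pair}$ is SPD and*
$$C^{-1}\le\inf\sigma(B_{\rm pair}S)\le\sup\sigma(B_{\rm pair}S)\le C,\qquad\kappa(B_{\rm pair}S)\le C^2.$$

*(a) For the Laplace problem under Assumption 3.1, the constant $C$ depends only on $\vartheta$. The method uses at most $31\vartheta^{-3}N$ pairs, and $\dim Z\le CN$.*

*(b) For the Stokes problem under Assumptions 3.1 and 3.2, the same statements hold with $C$ depending only on $\vartheta$ and $L$.*

*(c) For either problem under Assumption 2.2, the constant $C$ is absolute. The method uses no pairs, and $\dim Z\le C\beta^{-2}N$.*

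*Proof.* For (a), use the construction (3.4) with $\varepsilon=\vartheta/200$ and $\Lambda=1$. For (b), use it with the parameters of Lemma 3.6. By Lemmas 3.4–3.6, both $C_0$ and $J/N$ are bounded in terms of the stated quantities, and (3.3) bounds the number of pairs. For (c), use Lemma 3.7.

In every case, (4.6) bounds $\dim Z$. Lemmas 4.1 and 4.2 bound $m_-$ from below and $m_+$ from above in terms of $C_0$. Lemma 2.1 then gives the spectral estimates. ∎

In particular, for the Laplace problem under Assumption 2.2, part (a) holds with an absolute constant for every $\beta>0$. Since $\|u(\mu)\|_A=\|\mu\|_S$, the number of conjugate gradient steps needed to reduce the primal energy error by a given factor is bounded independently of the gaps, the sizes of the holes, and $N$.

**Remark 4.4.** Like [14, Theorem 5.4], Theorem 4.3 concerns the continuous operators. Park also transfers his estimate to conforming Galerkin spaces that retain the constant modes. We do not prove such a transfer for $B_{\rm pair}$, because our proofs use the exact identity (2.2). We have not optimized the constant in $\dim Z\le CN$, and the one given by the proof is large.

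## 5. Methods without pair corrections

We now determine the dependence on $\beta$ for one-hole solves with constant coarse modes. We then show why Section 4 changes both components of the method. Hidden constants in this section are absolute.

### 5.1. Constant coarse modes

Suppose that Assumption 2.2 holds, and let $\beta\le\beta_0\le1$. Let $\widetilde\Omega\supset\Omega$ be a bounded connected Lipschitz domain containing all the balls $B(x_i,(1+\beta_0)a_i)$. These balls may overlap. Define $\widetilde S_{\{i\}}$ and $\widetilde D$ as in Section 2.2, with the one-hole problems posed in $\widetilde\Omega$, and put
$$\widetilde B=B(\widetilde D^{-1},\widetilde D^{-1}W_0).$$
The operator $S$ is unchanged, and the coarse dimension is $N$ or $3N$.

For the upper spectral bound, we extend from the disjoint enclosing balls. This idea is used by Höfer [10, Theorem 2.1] for rigid spheres in the whole space.

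**Theorem 5.1.** *Under Assumption 2.2, and with $\widetilde\Omega$ and $\beta_0$ as above,*
$$\inf\sigma(\widetilde BS)\gtrsim\beta^\nu,\qquad\sup\sigma(\widetilde BS)\lesssim\beta_0^{-\nu}.$$
*In particular, $\kappa(\widetilde BS)\lesssim\beta^{-\nu}$ if $\widetilde\Omega$ is a sufficiently large ball. If $B(x_i,2a_i)\subset\Omega$ for all $i$, then Park's preconditioner itself satisfies $\kappa(B_{\rm hyb}S)\lesssim\beta^{-\nu}$.*

*Proof.* For $w\in W$, let $\tilde u_i$ be the minimal extension of $w_i$ in $\widetilde\Omega$, and apply Lemma 2.3 to it in $U_i$. The resulting functions belong to $V$ and vanish outside the disjoint balls $U_i$. Their sum has trace $w$. Hence
$$E(w)\lesssim\beta^{-\nu}\sum_i\|\nabla\tilde u_i\|_{L^2}^2=\beta^{-\nu}\langle\widetilde D^{-1}w,w\rangle.$$

Now let $w$ annihilate the coarse space, and put $v=\mathcal Hw$. Let $c_i$ be the mean of $v$ over $B(x_i,a_i)$. By the Poincaré inequality and scaling, $v-c_i$ extends from this ball to a function $\hat v_i\in H_0^1(B(x_i,2a_i))$ with
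$$\|\nabla\hat v_i\|_{L^2}\lesssim\|\nabla v\|_{L^2(B(x_i,a_i))}.$$
In the Stokes case, $\operatorname{div}\hat v_i$ has zero integral and is supported in the shell $a_i\le|x-x_i|\le2a_i$. By Bogovskiĭ's theorem on that shell, we may take $\hat v_i$ to be divergence-free.

Applying Lemma 2.3 with $\beta_0$ to $\hat v_i$ gives an admissible extension of $w_i-c_i$ in $\widetilde\Omega$. Since $w_i$ is $\widetilde S_{\{i\}}^{-1}$-orthogonal to constants, we obtain
$$\langle\widetilde S_{\{i\}}^{-1}w_i,w_i\rangle\le\langle\widetilde S_{\{i\}}^{-1}(w_i-c_i),w_i-c_i\rangle\lesssim\beta_0^{-\nu}\|\nabla v\|_{L^2(B(x_i,a_i))}^2.$$
Summing over the disjoint balls gives $\langle\widetilde D^{-1}w,w\rangle\lesssim\beta_0^{-\nu}E(w)$. Lemma 2.1 yields the spectral bounds. The last two statements follow by taking $\beta_0=1$, with $\widetilde\Omega=\Omega$ in the second. ∎

### 5.2. Lower bounds

The first example shows that the exponent $\nu$ in Theorem 5.1 is sharp. It has no close pairs, so it also shows that the pair corrections (4.1) do not suffice with constant coarse modes.

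**Proposition 5.2.** *For every $0<\beta\le1$, there is a configuration of spherical holes satisfying Assumption 2.2 for which $B(x_i,2a_i)\subset\Omega$ for all $i$, the set (3.2) is empty, and*
$$\kappa(B_{\rm hyb}S)\gtrsim\beta^{-\nu}.$$

*Proof.* Take $\Omega=B(0,3)$ and $O_1=B(0,1)$. For small $a>0$, add the holes $B(x,a)$ for all $x\in4a\mathbb Z^3$ such that $B(x,2a)$ lies in the shell $\Sigma'=\{1+\beta<|y|<3\}$. The geometric conditions then hold with $K_i=O_i$.

Let $Y(x)=(x\cdot e_1)(x\cdot e_2)$. Take $w=(w_1,0,\dots,0)$, with $w_1=Y$ for Laplace and $w_1=Y(x)x$ for Stokes. Then $w\in W$, because $Y$ has zero mean on $\Gamma_1$.

The datum $w_1$ is $S_{\{1\}}^{-1}$-orthogonal to constants by symmetry. For Laplace, reflection of the first coordinate changes the sign of $w_1$ and preserves constants. For Stokes, the isometry $v(x)\mapsto-v(-x)$ preserves $w_1$ and changes the sign of constants. Thus $w$ annihilates the coarse space. Since $\langle D^{-1}w,w\rangle$ is an absolute constant, Lemma 2.1 gives $\kappa(B_{\rm hyb}S)\gtrsim E(w)$.

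It remains to show that $\liminf_{a\to0}E(w)\gtrsim\beta^{-\nu}$. We may assume that the lower limit is finite. Along a sequence attaining it, $\mathcal Hw$ converges weakly in $V$ and strongly in $L^2$ to some $v$ with $\gamma_1v=w_1$. The function $\mathcal Hw$ vanishes in the small holes, and their indicator function converges weakly-$*$ to a positive constant on $\Sigma'$. Hence $v=0$ in $\Sigma'$.

Integrating along radii in $\Sigma=\{1<|x|<1+\beta\}$, we find
$$\|w_1\|_{L^2(\Gamma_1)}^2\lesssim\beta\|v\|_A^2,\qquad\|v\|_{L^2(\Sigma)}\lesssim\beta\|v\|_A.$$
The first inequality gives $\|v\|_A^2\gtrsim\beta^{-1}$. For Stokes, the divergence theorem and the second inequality give
$$\int_{\Gamma_1}Y^2\,ds=-\int_\Sigma v\cdot\nabla Y\,dx\lesssim\beta^{1/2}\|v\|_{L^2(\Sigma)}\lesssim\beta^{3/2}\|v\|_A,$$
so $\|v\|_A^2\gtrsim\beta^{-3}$. The claim follows from weak lower semicontinuity. ∎

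The second example shows that block diagonal local solves cannot be made robust by a coarse space of dimension $O(N)$.

**Proposition 5.3.** *Let $0<\beta\le1$ and $\Omega=B(0,4)$, and let the holes be the two unit balls centered at $\pm(1+\beta)e_3$. For either model, every block diagonal SPD operator $M$ and every coarse space $Z$ of dimension at most $m$, where $m\ge1$, satisfy*
$$\kappa(B(M,Z)S)\gtrsim(m\beta)^{-1/2}.$$

*Proof.* Consider the disc of radius $\sqrt\beta$ about the origin in the plane orthogonal to $e_3$. Above and below this disc, the two spheres are within $2\beta$ of the plane. The disc contains $2m+1$ disjoint discs of radius $s=c\sqrt{\beta/m}$, where $c>0$ is absolute. Denote their centers by $z_n$. We must show that $\kappa\gtrsim s/\beta$, so we may assume $s\ge8\beta$.

Fix $F\in C_c^\infty(B(0,1))$ equal to a constant of modulus one on $B(0,1/2)$. In the Stokes case, choose $F$ to be a divergence-free vector field. For $b\in\mathbb R^{2m+1}$, put
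$$v=\sum_nb_nF\Big(\frac{\cdot-z_n}{s}\Big),\qquad w=(\gamma_1v,\gamma_2v),\qquad w'=(\gamma_1v,-\gamma_2v).$$
The requirement $w,w'\in Z^\circ$ imposes at most $2m$ linear conditions. It therefore holds for some $b$ with $|b|=1$.

By scaling, $E(w)\le\|v\|_A^2\lesssim s$. On each vertical segment across the gap within distance $s/4$ of $z_n$, any extension of $w'$ changes by $2|b_n|$ over a length at most $4\beta$. Hence $E(w')\gtrsim s^2/\beta$. Since $M$ is block diagonal, $\langle Mw,w\rangle=\langle Mw',w'\rangle$. Lemma 2.1 now gives
$$\kappa(B(M,Z)S)\ge\frac{E(w')}{E(w)}\gtrsim\frac s\beta.\qquad∎$$

## 6. Conclusion

One- and two-hole reflections, combined with $O(N)$ explicit coarse functionals, give a condition number independent of the gaps and of the number and sizes of the holes. This holds under Assumption 3.1 for the Laplace problem, and under Assumptions 3.1 and 3.2 for the Stokes problem. Under the separation condition, one-hole solves in an enlarged domain with constant coarse modes give the sharp order $\beta^{-\nu}$.

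Three questions remain open here. The first is which discretizations preserve the uniform bound. The second is how small the coarse space can be made in practice. The third, as in [14], is how to replace the exact coarse solve by a multilevel one.
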